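\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\e}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\av}{\operatorname{av}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\X}{\mathcal{X}_N}
\newcommand{\I}{\mathcal{I}}

\newtheorem{defi}{Definition}[section]
\newtheorem{lemma}[defi]{Lemma}
\newtheorem{theorem}[defi]{Theorem}
\newtheorem{rem}[defi]{Remark}

\begin{document}

\title{On efficient estimation in the ARCH model\\ with long memory liquidity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We consider the ARCH model whose unobserved liquidity is the square of a long memory Gaussian noise with unknown Hurst index $H$. We prove that exact maximum likelihood estimates all four parameters at the rate $\sqrt N$, for every $H\in(\frac12,1)$ and in the whole stationarity region. Under a sign condition on the inverse covariance of the noise, we show that the model is locally asymptotically normal and that the estimator is asymptotically normal and efficient. The condition is verified for fractionally integrated noise with any $H\in(\frac12,1)$, and for the increments of fractional Brownian motion with $H\in(\frac12,0.85]$.
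\end{abstract}

\section{Introduction}

In the ARCH model of Engle \cite{En}, the volatility is a function of past returns only. To account for trading activity, Bahamonde, Torres and Tudor \cite{BTT} added an unobserved \emph{liquidity} term, given by the squared increment of a fractional Brownian motion (fBm). Ilmonen, Torres, Tudor, Viitasaari and Voutilainen \cite{ITTVV} allowed a general stationary liquidity. They note that the usual least squares and likelihood procedures for ARCH models are not consistent in this setting, and they construct consistent moment estimators. These need the covariance of the liquidity to be known and the returns to have eight moments. Their rate and limit law are studied in \cite{ITTVV} by simulation only.

In this work we determine how accurately such a model can be estimated. The liquidity is the square of a Gaussian noise $G$ with Hurst index $H>\frac12$, and $H$ is estimated together with the three ARCH parameters. We use the exact likelihood, in which $G$ is integrated out. Our first result (Theorem \ref{theo:rate}) is that its maximizer converges at the rate $\sqrt N$, however strong the memory is and even if the returns have infinite variance. The estimators of \cite{ITTVV} cannot reach this rate when $H>\frac34$ (Remark \ref{rem:slow}). Our main result (Theorem \ref{theo:main}) is that the model is locally asymptotically normal (LAN) with a nonsingular information matrix, and that the maximum likelihood estimator is asymptotically normal and efficient. For this we assume that the inverse covariance matrix of $G$ has negative entries off the diagonal. This holds for fractionally integrated noise with any $H\in(\frac12,1)$. We prove it for the increments of fBm with $H\in(\frac12,0.85]$, which covers both long memory examples simulated in \cite{ITTVV}. For fBm with larger $H$ we obtain the optimal rate but not the limit law.

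Likelihood theory is well understood when a long memory Gaussian sequence is observed directly \cite{Da,CGLL}, and when the hidden process is a Markov chain \cite{BR,BRR,DMR}. For hidden long memory processes, the likelihood has been maximized by simulation, see \cite{MKO}. The closest result that we know of is the recent preprint \cite{FSV}. It proves LAN for fractional stochastic volatility, where one observes a Gaussian sequence plus independent $\log\chi^2$ noise. In that model the conditional law of the hidden sequence is log-concave. Here the data depend on $G$ only through $G^2$. The conditional law is then not log-concave in general, and it keeps all the memory of $G$: by symmetry, the expected conditional covariance of $G_s$ and $G_t$ equals their unconditional covariance. To our knowledge, LAN has not been proved before for a long memory process hidden in this way.

As in \cite{LY,BR}, we deduce LAN from a central limit theorem for the complete-data score, conditionally on the observations. Our proof of it has two parts. First, the liquidities are positively correlated given the data, while their sum can be recovered from the data with an error of order $\sqrt N$. Their conditional covariances must therefore be summable, even when the unconditional ones are not, and the method of Newman \cite{Ne} applies. Second, we must show that data outside the sample would move the conditional mean of that sum by $o(\sqrt N)$ only. This resembles the boundary problem of Aizenman and Wehr \cite{AW}. We solve it by finding a random interval, close to the whole sample, that is isolated in the random current representation \cite{Ai}. The second moment method used to find it is familiar from multiplicative chaos \cite{Ka}.

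Section \ref{sec:model} introduces the model and shows that its parameters are identified. Section \ref{sec:cond} treats the conditional law of the liquidity. Section \ref{sec:est} contains the results on estimation and the two examples.

\section{The model}\label{sec:model}

We consider
\begin{equation}\label{arch}
X_t=\sigma_t\epsilon_t,\qquad \sigma_t^2=\alpha_0+\alpha_1X_{t-1}^2+l_1L_{t-1},\qquad L_{t-1}=G_t^2 .
\end{equation}
The $\epsilon_t$ are i.i.d.\ standard normal. The sequence $G$ is independent of them, and it is centered, stationary and Gaussian with unit variance. The parameter is $\theta=(\alpha_0,\alpha_1,l_1,H)$. Its true value is an interior point of a compact box
\[
\Theta\subset(0,\infty)\times(0,\alpha^*)\times(0,\infty)\times(\tfrac12,1),\qquad \alpha^*=\exp(-\e\log\epsilon_0^2)\approx3.56 .
\]

An integral sign without limits refers to $d\lambda/2\pi$ on $[-\pi,\pi]$, and $T_n(u)$ is the $n\times n$ Toeplitz matrix with symbol $u$. Time intervals consist of integers. Positive constants $c,C$ may change from line to line. Put $d=H-\frac12$ and $w=2-2\cos\lambda$. The covariance of $G$ is $\rho(n)=\int e^{in\lambda}f$, where $f=f_H$ belongs to one of the two families
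\begin{equation}\label{families}
f_H=c_H\,w^{-d},\qquad\qquad f_H=c_H\,w\sum_{k\in\mathbb Z}|\lambda+2\pi k|^{-2H-1}.
\end{equation}
The first is fractionally integrated noise, or ARFIMA$(0,d,0)$. The second corresponds to the increments of fBm. We use the following standard properties. The constants in (G1) and (G3) are uniform over $\Theta$.
\begin{itemize}
\item[(G1)] The function $w^df$ is $C^2$ on the circle and bounded away from zero. Moreover, $0<\rho(n)\le C(1+|n|)^{2d-1}$, $\partial_H\rho(1)>0$, and $|\partial_H^j\log f|\le C_j(1+|\log|\lambda||)^j$ for $j\geq1$.
\item[(G2)] For $u=f$ and $u=1/f$ we have $\log\det T_n(u)=n\int\log u+d^2\log n+O(1)$. This is the Fisher--Hartwig formula, proved in \cite{Wi}.
\item[(G3)] There is $r<1$ with the following property, for $u=f$ and $u=1/f$. If $A$ is an interval and $P_1,P_2$ are trigonometric polynomials with frequencies in $A$ and in $A^c$ respectively, then $|\int P_1\bar P_2u|\le r\|P_1\|_{L^2(u)}\|P_2\|_{L^2(u)}$. This follows from the boundedness of the Riesz projection for $A_2$ weights \cite{HMW}.
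\end{itemize}
For the main theorem we also assume that, at the true value of $H$,
\begin{equation}\label{P}\tag{P}
J_n:=-\int e^{in\lambda}f^{-1}>0\qquad\text{for every }n\ge1 .
\end{equation}
This condition is verified in Section \ref{examples}.

\subsection{The stationary solution}

Write $Y_t=X_t^2$. It will be useful to give the noise an auxiliary mean $m\in[-1,1]$. Let $B_t=\alpha_0+l_1(G_t+m)^2$ and consider the recursion $Y_t=\epsilon_t^2(\alpha_1Y_{t-1}+B_t)$. The model \eqref{arch} is the case $m=0$.

Choose $\gamma\in(0,1)$ with $\sup_\Theta\e(\alpha_1\epsilon_0^2)^\gamma<1$. The series obtained by iterating the recursion converges in $L^\gamma$ and defines a stationary and mixing solution. We denote its law by $\p_{\theta,m}$, and we write $\p_\theta$ or $\p$ when $m=0$.

We also use the process started from a fixed value $X_0=x_0$. Let $\varphi(\cdot\,;v)$ be the $N(0,v)$ density, and put
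\begin{equation}\label{start}
\p^\circ_\theta=R\cdot\p_\theta,\qquad R=\frac{\varphi(X_1;\alpha_0+\alpha_1x_0^2+l_1G_1^2)}{\varphi(X_1;\alpha_0+\alpha_1X_0^2+l_1G_1^2)} .
\end{equation}
Under $\p^\circ_\theta$, the sequence $(G_t,X_t)_{t\ge1}$ has the law of the process started from $x_0$. The two measures are equivalent, so they have the same notion of convergence in probability.

A \emph{test function} is a bounded Lipschitz function $g=g(Y_0,\dots,Y_n)$, for some $n$. Let $g_t$ be its shift by $t$. For $s<t$, let $g_t^{(s)}$ be the same quantity for the recursion restarted from zero at time $s$. Restarting changes $Y_t$ by $Y_s\prod_{s<i\le t}\alpha_1\epsilon_i^2$. Hence, for every $p\ge1$,
\begin{equation}\label{forget}
\|g_t-g_t^{(s)}\|_p\le Ce^{-c(t-s)/p},
\end{equation}
uniformly in the parameters. For $s\ge0$ the same holds for the process started from $x_0$.

\begin{lemma}\label{lemma:smooth}
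Let $g$ be a test function and $\Psi=\exp(-\sum_{t=1}^nu_tB_t)$ with $u_t\ge0$. Then $\e_{\theta,m}[g\Psi]$ is infinitely differentiable in $(\theta,m)$, and its derivatives are the limits of those of $\e_{\theta,m}[g_0^{(-k)}\Psi]$ as $k\to\infty$. For every partial derivative $\partial$, of any order, and every $\varepsilon\in(0,1)$,
\begin{equation}\label{derbound}
|\partial\,\e_{\theta,m}[g\Psi]|\le C\big(\e_{\theta,m}[|g|\Psi]\big)^{1-\varepsilon}.
\end{equation}
Here $C$ depends on $g$ only through $n$, its supremum norm and its Lipschitz constant.
\end{lemma}

\begin{proof}
Let $\Phi_k=\e_{\theta,m}[g_0^{(-k)}\Psi]$. Differentiate $\Psi$ and the joint density of $G+m$ and the restarted process on $(-k,n]$. This gives $\partial\Phi_k=\e_{\theta,m}[g_0^{(-k)}\Psi W_k]$, where $\|W_k\|_p\le C_pk^C$ for all $p$. Indeed, at fixed values of the variables, the parameter derivatives of $\log\sigma_t^2$ are bounded, while $\|T_k(f)^{-1}\|\le C$ and $\|\partial_H^jT_k(f)\|\le C_jk$.

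Thus each derivative of $\Phi_{k+1}-\Phi_k$ grows at most polynomially in $k$, and the function itself is $O(e^{-ck})$ by \eqref{forget}. By the Landau--Kolmogorov interpolation inequality, each derivative is exponentially small too. This proves the first claim. By H\"older's inequality, with $a=\e_{\theta,m}[|g|\Psi]$,
\[
|\partial\,\e_{\theta,m}[g\Psi]|\le Ck^C(a+e^{-ck})^{1-\varepsilon/2}+Ce^{-ck}.
\]
Taking $k$ to be a large multiple of $\log(2+1/a)$ gives \eqref{derbound}.
\end{proof}

Fix an integer $q\ge1$ such that $(2q+2)(1-2d)>1$ on $\Theta$. The function $m\mapsto\e_{\theta,m}g$ is even. Let $a_j(g,\theta)$ be the coefficient of $m^{2j}$ in its Taylor expansion at zero. The next lemma shows that finitely many of these numbers carry all the long memory of $(g_t)$. It is a version of the reduction principle of \cite{Ta,Ar}. We write $\mathrm{He}_j$ for the Hermite polynomials.

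\begin{lemma}\label{lemma:reduction}
For every test function $g$, uniformly in $\theta\in\Theta$,
\[
\Big\|\sum_{t=1}^n\Big(g_t-\sum_{j=0}^qa_j(g,\theta)\,\mathrm{He}_{2j}(G_t)\Big)\Big\|_{L^2(\p_\theta)}\le C\sqrt n .
\]
\end{lemma}

\begin{proof}
Expand $g$ in the telescoping series of the $g_0^{(-k)}$. By \eqref{forget} and Lemma \ref{lemma:smooth}, it suffices to prove the bound $Ck^C\|F\|_2\sqrt n$ when $g$ is replaced by a function $F$ of $(G_t,\epsilon_t)_{|t|\le k}$ that is even in $G$.

Shifts of $F-\e[F|G]$ by more than $2k$ are orthogonal, so this part satisfies the bound. Expand $\e[F|G]$ in Wiener chaos. Only even orders occur. Since $f\ge c$, the maximal linear correlation between the window $[-k,k]$ and its shift by $t\ge4k$ is at most $Ckt^{2d-1}$. The sum of the terms of order at least $2q+2$ therefore has covariance at most $(Ckt^{2d-1})^{2q+2}\|F\|_2^2$ at lag $t$, and this is summable.

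The term of order $i=2j\le2q$ is a combination of Wick products $\sum b_{t_1\dots t_i}:\!G_{t_1}\cdots G_{t_i}\!:$ with symmetric coefficients. Using $f\ge c$ again, we get $\sum|b_{t_1\dots t_i}|\le Ck^{j}\|F\|_2$. Replacing $G$ by $G+m$ and taking expectations shows that $\sum b_{t_1\dots t_i}=a_j(F,\theta)$. Finally, the variance of $\sum_{t\le n}(:\!G_{t+t_1}\cdots G_{t+t_i}\!:-\,\mathrm{He}_i(G_t))$ is at most
\[
Ck^2\int\!\cdots\!\int\Big|\sum_{t\le n}e^{\mathrm it(\lambda_1+\dots+\lambda_i)}\Big|^2(\lambda_1^2+\dots+\lambda_i^2)\,f(\lambda_1)\cdots f(\lambda_i)\le Ck^2n,
\]
because $\lambda^2f(\lambda)$ is bounded.
\end{proof}

\subsection{Identification of the model parameters}

Over a long stretch of time, long memory acts like a small random mean $m$. The second part of the next lemma says that such a mean cannot imitate a change of $\theta$.

\begin{lemma}\label{lemma:ident}
(i) If $\theta\ne\theta'$, then $\e_\theta g\ne\e_{\theta'}g$ for some test function $g$.

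(ii) For each $\theta$, the $4+q$ linear functionals $g\mapsto\partial_{\theta_i}\e_\theta g$, $1\le i\le4$, and $g\mapsto a_j(g,\theta)$, $1\le j\le q$, are linearly independent.
\end{lemma}

\begin{proof}
Let $\phi$ be Lipschitz with compact support and let $u\ge0$. Then
\[
\phi(Y_{t-1})\,e^{u\alpha_1Y_{t-1}}\cos\sqrt{2uY_t}
\]
is a test function. Under $\p_{\theta',m}$, its conditional mean given $G$ and $(Y_s)_{s<t}$ is
\begin{equation}\label{deconv}
\phi(Y_{t-1})\,e^{-u(\alpha_1'-\alpha_1)Y_{t-1}}\,e^{-uB_t}.
\end{equation}
Put $\phi_y(x)=\min(1,(x-y)_+)$ and $\pi_y=\e_\theta[\phi_y(Y_0)e^{-B_1}]$. The event that $\alpha_1\epsilon_{-i}^2>2$ for $0\le i\le C\log y$ is independent of $G$ and forces $Y_0>y+1$. Hence $\pi_y\ge y^{-C_1}$ for large $y$.

We first prove (ii). Suppose that the operator
\[
\mathcal D=v_0\partial_{\alpha_0}+v_1\partial_{\alpha_1}+v_2\partial_{l_1}+v_3\partial_H+\sum_{j=1}^qc_j\,\partial_{m^2}^{\,j},
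\]
evaluated at $(\theta,0)$, annihilates the expectation of every test function. Taking $t=u=1$ in \eqref{deconv} gives
\[
v_1\,\e_\theta[\phi(Y_0)Y_0e^{-B_1}]=\mathcal D\,\e[\phi(Y_0)e^{-B_1}].
\]
Let $0\le\phi\uparrow\phi_y$, with Lipschitz constant one. By \eqref{derbound}, $|v_1|y\pi_y\le C\pi_y^{1-\varepsilon}$. Choosing $\varepsilon<1/C_1$ and letting $y\to\infty$, we find $v_1=0$.

We claim that $\mathcal D$ annihilates $\e[g(Y_0,\dots,Y_t)\exp(-\sum_{t<s\le n}u_sB_s)]$ for all $0\le t\le n$, all test functions $g$ and all $u_s\geq0$. For $t=n$ this is the assumption. To pass from $t$ to $t-1$, use \eqref{deconv} with $\alpha_1'=\alpha_1$, and then let $\phi\uparrow1$ with the help of \eqref{derbound}. In particular, $\mathcal D$ annihilates the joint Laplace transforms of $B$.

With $\tau=l_1u/(1+2l_1u)$ we have $\e e^{-uB_1}=(1+2l_1u)^{-1/2}e^{-u\alpha_0-m^2\tau}$. Hence
\[
-v_0u-v_2\tau/l_1+\sum_{j=1}^qc_j(-\tau)^j=0\qquad\text{for all }u>0 .
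\]
Since $\tau$ is bounded, $v_0=0$. Then $c_j=0$ for $j\ge2$, and $v_2/l_1+c_1=0$. Thus $\mathcal D$ is of first order in $(l_1,H,m^2)$, and so it annihilates $\Cov(B_0,B_n)=l_1^2(2\rho(n)^2+4m^2\rho(n))$. This reads
\[
(v_2/l_1)\rho(n)+v_3\,\partial_H\rho(n)+c_1=0 .
\]
Letting $n\to\infty$ gives $c_1=0$, hence $v_2=0$. Taking $n=1$ gives $v_3=0$.

For (i), suppose that the expectations of all test functions agree under $\theta$ and $\theta'$. If $\alpha_1'>\alpha_1$, then \eqref{deconv} gives $\pi_y\le e^{-(\alpha_1'-\alpha_1)y}$, which is impossible. By symmetry, $\alpha_1'=\alpha_1$. The induction above now shows that $B$ has the same law under both parameters. This law determines $\alpha_0$, $l_1$ and $\rho(1)$, and hence also $H$.
\end{proof}

\section{The conditional law of the liquidity}\label{sec:cond}

In this section $\theta$ is fixed and \eqref{P} holds.

\subsection{Positive correlations}

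Let $Q$ be the infinite Toeplitz matrix with symbol $1/f$, so that $Q_{st}=-J_{|s-t|}$ for $s\ne t$. Let $Q_A$ be its restriction to a finite set $A$. We define a probability measure on $\mathbb R^A$, depending continuously on $X$, by
\[
\mu_A(dz)\propto\exp\big(-\tfrac12z^\top Q_Az\big)\prod_{t\in A}\varphi(X_t;\alpha_0+\alpha_1X_{t-1}^2+l_1z_t^2)\,dz .
\]
We regard it as a law for $(G_t)_{t\in A}$.

The score for $H$ involves products $G_tG_{t+k}$, which depend on signs. We express them through squares by inserting a vertex on the edge $\{t,t+k\}$, in the spirit of \cite{Lu}. Fix $K\ge1$ and $\beta>0$ with $\beta^2\le\min_{k\le K}J_k$. To every measure under consideration we adjoin independent standard normal variables $\xi_{t,k}$, and we put
\[
U_t^0=G_t^2,\qquad U_t^k=\big(\beta(G_t+G_{t+k})+\xi_{t,k}\big)^2\quad(1\le k\le K),\qquad V_t=\sum_{k=0}^KU_t^k .
\]
Write $U_t=(U_t^0,\dots,U_t^K)$. Recall that a random vector is \emph{associated} if any two increasing functions of it are nonnegatively correlated. For Gaussian vectors, the first claim below is due to Karlin and Rinott \cite{KR2}.

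\begin{lemma}\label{lemma:fkg}
Let $W+[0,K]\subset A$. For every value of $X$, the vector $(U_t)_{t\in W}$ is associated under $\mu_A$, and its law increases stochastically with $A$.
\end{lemma}

\begin{proof}
Take as vertices the points $t\in A$, with variables $G_t$, and the pairs $(t,k)$ with $t\in W$, with variables $\beta(G_t+G_{t+k})+\xi_{t,k}$. The joint density has the form
\begin{equation}\label{ferro}
\prod_v\omega_v(z_v)\,\exp\Big(\sum_{\{u,v\}}J_{uv}z_uz_v\Big)
\end{equation}
with even positive functions $\omega_v$. All couplings $J_{uv}$ are nonnegative. Indeed, $(t,k)$ has coupling $\beta$ with $t$ and with $t+k$, and the coupling between these two is reduced to $J_k-\beta^2$.

The absolute values $a_v$ have density proportional to $\prod\omega_v(a_v)\,\mathcal Z$, where $\mathcal Z$ is the Ising partition function with couplings $J_{uv}a_ua_v$. By the Griffiths inequalities \cite{Gi}, the first and second derivatives of $\log\mathcal Z$ in its couplings are nonnegative. So the mixed derivatives of $\log\mathcal Z$ in two of the $a_v$ are nonnegative, and the FKG inequality \cite{KR1} gives association. The mixed derivatives in one $a_v$ and one $J_{uv'}$ are nonnegative as well. Raising a coupling therefore multiplies the density by an increasing function, which raises the law stochastically. For $A\subset A'$, deleting the couplings between $A$ and $A'\setminus A$ turns $\mu_{A'}$ into $\mu_A\otimes\mu_{A'\setminus A}$.
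\end{proof}

We use two standard consequences of association. If complex functions $F,F'$ of an associated vector $(\zeta_i)$ have Lipschitz constants $b_i,b_i'$ in the $i$th coordinate, then by \cite{Ne}
\begin{equation}\label{newman}
|\Cov(F,F')|\le4\sum_{i,j}b_ib_j'\Cov(\zeta_i,\zeta_j).
\end{equation}
Also, if $\zeta_i^*$ are independent copies of the $\zeta_i$, then
\begin{equation}\label{convex}
\e\big(x-\textstyle\sum\zeta_i\big)_+\ge\e\big(x-\textstyle\sum\zeta_i^*\big)_+\qquad\text{for all }x .
\end{equation}
For two variables this follows from $(x-\zeta_1-\zeta_2)_+=\int_{\mathbb R}1_{\zeta_1<y}1_{\zeta_2<x-y}\,dy$, and the general case follows by induction.

Next we introduce a reference model with many more observations. Let $\Lambda=[-M,M]$. Under $\p_M$, let $(G_t)_{t\in\Lambda}$ have law $N(0,Q_\Lambda^{-1})$, and let $X$ follow \eqref{arch} from $X_{-M-1}=0$. Then $\mu_\Lambda$ is exactly the conditional law of $G$ given $X$. For a vector $a$ supported in $\Lambda$, with Fourier transform $\hat a$,
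\[
a^\top Q_\Lambda^{-1}a=\int|\hat a|^2f-\inf_{z\in\mathbb R^\Lambda}\int|\hat z-\hat af|^2f^{-1}.
\]
So $Q_\Lambda^{-1}$ is dominated by the covariance of the stationary noise, and converges to it. By the restarting argument behind \eqref{forget}, the finite-dimensional laws of $(G,X)$ under $\p_M$ converge weakly to those under $\p$. All moments of $V_t$ under $\p_M$ are bounded uniformly.

\begin{lemma}\label{lemma:screen}
For every interval $W$,
\[
\limsup_{M\to\infty}\ \e_M\Var_{\mu_\Lambda}\Big(\sum_{t\in W}V_t\Big)\le C|W| .
\]
\end{lemma}

\begin{proof}
By Lemma \ref{lemma:ident}(ii), there is a test function $g$ with $a_0=a_1=1$ and $a_2=\dots=a_q=0$. The conditional mean is the best predictor, so Lemma \ref{lemma:reduction} gives
\[
\limsup_M\e_M\Var_{\mu_\Lambda}\Big(\sum_WG_t^2\Big)\le\lim_M\e_M\Big(\sum_W(G_t^2-g_t)\Big)^2\le C|W| .
\]
For $k\ge1$,
\begin{equation}\label{decor}
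U_t^k=\beta^2\big(2G_t^2+2G_{t+k}^2-(G_t-G_{t+k})^2\big)+1+\eta_{t,k},
\end{equation}
where the variables $\eta_{t,k}=2\beta(G_t+G_{t+k})\xi_{t,k}+\xi_{t,k}^2-1$ are centered and orthogonal. The sequence $G_t-G_{t+k}$ has a bounded spectral density, so the sum of its squares over $W$ has variance $O(|W|)$.
\end{proof}

\subsection{Isolated intervals}

Fix $\delta\in(0,\frac14)$ and put
\[
I_N=[\delta N,(1-\delta)N],\qquad D_j=[2+j,N-j]\quad(0\le j<\delta N/2),\qquad D=D_0 .
\]
The measure $\mu_D$ depends on $X_1,\dots,X_N$ only. Our aim is to compare it with $\mu_\Lambda$. We take $M>N$, and $N$ so large that every $D_j$ contains $I_N+[0,K]$. An average over the indices of the $D_j$ is denoted by $\av$.

Let $\mathcal E_{ij}$ be the sum of $J_{|s-t|}G_sG_t$ over the pairs $\{s,t\}\subset\Lambda$ that have exactly one point in $D_i$ or exactly one point in $D_j$. Put
\[
\pi_j=\e_Me^{-\mathcal E_{jj}},\qquad\ell_j=e^{-\mathcal E_{jj}}/\pi_j,\qquad\bar\ell=\av_j\ell_j .
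\]
Thus $\ell_j$ is the density of the Gaussian law in which $D_j$ is decoupled from its complement.

\begin{lemma}\label{lemma:gauss}
Uniformly in $N$ and $M$, the following hold.

(i) $\av_{i,j}\,\e_Me^{-\mathcal E_{ij}}/(\pi_i\pi_j)\le C$.

(ii) $\p_M(\bar\ell<\eta)\to0$ as $\eta\to0$.
\end{lemma}

\begin{proof}
\textbf{Step 1: second moments.} Let $i\le j$, and put $A_1=D_j$, $A_2=D_i\setminus D_j$ and $A_3=\Lambda\setminus D_i$. Write $[1]=\det Q_{A_1}$, $[12]=\det Q_{A_1\cup A_2}$, and so on. Define
\[
\kappa=\log\frac{[12][23]}{[123][2]},\qquad\kappa'=\log\frac{[1][3]}{[13]} .
\]
The factor $e^{-\mathcal E_{ij}}$ deletes all couplings between the three sets. The factor $e^{-\mathcal E_{ii}-\mathcal E_{jj}}$ deletes the couplings between $A_2$ and the rest, and reverses the sign of those between $A_1$ and $A_3$. This reversal is undone by changing the sign of the variables in $A_1$. Gaussian integration therefore gives
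\begin{equation}\label{moments}
\frac{\e_Me^{-\mathcal E_{ij}}}{\pi_i\pi_j}=e^{\kappa/2},\qquad\e_M\ell_i\ell_j=e^{(\kappa+\kappa')/2}.
\end{equation}

We estimate $\kappa$ by the loop expansion of a determinant, see \cite{LJ}. The matrix $P=\Id-Q/Q_{00}$ has nonnegative entries. Since $Q_A$ is positive definite, $P_A$ has spectral radius less than one by the Perron--Frobenius theorem. Hence
\[
\log\det Q_A=|A|\log Q_{00}-\sum_{n\ge1}\tfrac1n\tr P_A^n .
\]
The last sum is the mass of the closed walks, or loops, contained in $A$, under a positive measure that does not depend on $A$. By inclusion and exclusion, $\kappa$ is the mass of the loops in $\Lambda$ that meet both $A_1$ and $A_3$. Likewise $\kappa'$ is the mass of those among them that avoid $A_2$. So $0\le\kappa'\le\kappa$.

By (G2), the loops that meet both $A_1$ and its complement have mass
\[
\log\frac{[1][23]}{[123]}=\log\det Q_{A_1}+\log\det(Q_\Lambda^{-1})_{A_1}\le2d^2\log N+C .
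\]
Let $n=j-i\ge1$. Consider the two disjoint intervals of length $2n$ that have one half in $A_1$ and the other in $A_2$. In each, the loops that meet both halves have mass
\[
2\log\det T_n(1/f)-\log\det T_{2n}(1/f)=d^2\log n+O(1).
\]
These loops do not meet $A_3$. Subtracting them, we get $\kappa\le2d^2\log\frac N{1+j-i}+C$, and this also holds for $i=j$. Since $2d^2<\frac12$,
\begin{equation}\label{average}
\av_{i,j}(1+\kappa)e^\kappa\le C\av_{i,j}\Big(\frac N{1+|j-i|}\Big)^{1/2}\le C .
\end{equation}
This proves (i), and also $\e_M\bar\ell^{\,2}\le C$.

\textbf{Step 2: the gradient.} Regard $\ell_j$ as a function of the standard normal vector $x=Q_\Lambda^{1/2}G$. Let $\Pi_A$ be the orthogonal projection onto $Q_\Lambda^{1/2}\mathbb R^A$, and put $\Pi_A'=\Id-\Pi_{\Lambda\setminus A}$. Then $\ell_j$ is the density of $N(0,\Id+E_j)$ with respect to $N(0,\Id)$, where
\[
E_j=\Pi_{D_j}+\Pi_{\Lambda\setminus D_j}-\Id .
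\]
By (G3), $\|E_j\|\le r$. Also $\nabla\log\ell_j=-\Gamma_jx$ with $\Gamma_j=(\Id+E_j)^{-1}-\Id$. From the identity
\[
\Id+\Gamma_j+\Gamma_i=(\Id+E_j)^{-1}(\Id-E_jE_i)(\Id+E_i)^{-1}
\]
we obtain, in terms of the eigenvalues $e_k$ of $E_jE_i$,
\[
\e_M\ell_i\ell_j=\prod_k(1-e_k)^{-1/2},\qquad\e_M\langle\nabla\ell_i,\nabla\ell_j\rangle=\e_M[\ell_i\ell_j]\sum_k\frac{e_k}{1-e_k}.
\]
Now $E_j=\Pi_{A_1}-\Pi_{A_1}'$ and $E_i=\Pi_{A_3}-\Pi_{A_3}'$, while $\Pi_{A_1}\Pi_{A_3}'=\Pi_{A_1}'\Pi_{A_3}=0$. Hence $E_jE_i=\Pi_{A_1}\Pi_{A_3}+\Pi_{A_1}'\Pi_{A_3}'$. The two terms annihilate each other, and each is a product of two orthogonal projections. It follows that $0\le e_k\le r^2$. Then $\sum e_k/(1-e_k)\le-C\sum\log(1-e_k)=C(\kappa+\kappa')$ by \eqref{moments}. Thus \eqref{average} gives $\e_M|\nabla\bar\ell|^2\le C$.

\textbf{Step 3: proof of (ii).} Since $\e_M\bar\ell=1$, the Paley--Zygmund and Markov inequalities give a set $\mathcal A$ of Gaussian measure at least $c$ on which $\bar\ell\ge\frac12$ and $|\nabla\bar\ell|\le C$. We have $\|\Gamma_j\|\le r/(1-r)$. Jensen's inequality, with weights proportional to $\ell_j(x)$, therefore gives
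\[
\log\bar\ell(x+y)\ge\log\bar\ell(x)+\langle\nabla\log\bar\ell(x),y\rangle-C|y|^2 .
\]
So $\log\bar\ell\ge-C(1+a^2)$ within distance $a$ of $\mathcal A$. By the Gaussian isoperimetric inequality \cite{Bo}, the measure of this neighbourhood tends to one as $a\to\infty$, uniformly in the dimension.
\end{proof}

\begin{lemma}\label{lemma:cut}
There is a function $\mathfrak p=\mathfrak p_{N,M}(X)$ such that
\begin{equation}\label{cut}
\mu_\Lambda(F)\ge\mathfrak p\,\mu_D(F)
\end{equation}
for every nonnegative decreasing function $F$ of $(U_t)_{t\in I_N}$. Moreover, $\p_M(\mathfrak p<\eta)\to0$ as $\eta\to0$, uniformly in $N$ and $M$.
\end{lemma}

\begin{proof}
Write $\mu_\Lambda$ in the form \eqref{ferro} with $W=I_N$, and count the added vertices as members of every $D_j$. Expand each exponential in a power series and average over the signs. Given $X$, this defines a joint law for the absolute values $a_v$ and nonnegative integers $n_{uv}$, with weight
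\[
\prod_v\omega_v(a_v)\prod_{\{u,v\}}\frac{(J_{uv}a_ua_v)^{n_{uv}}}{n_{uv}!}\ \prod_v1\Big\{\sum_un_{uv}\text{ is even}\Big\}.
\]
Call $D_j$ \emph{isolated} if $n_{uv}=0$ whenever exactly one of $u,v$ is in $D_j$. Let $\mathfrak p$ be the conditional probability, given $X$, that some $D_j$ is isolated.

The event that $D_j$ is the largest isolated interval involves no pair inside $D_j$. On this event the weight factorizes over $D_j$ and its complement. Conditionally on it, $(U_t)_{t\in I_N}$ therefore has its law under $\mu_{D_j}$. By Lemma \ref{lemma:fkg}, $\mu_{D_j}(F)\ge\mu_D(F)$. This proves \eqref{cut}.

Let $\Xi=\av_j\pi_j^{-1}1\{D_j\text{ is isolated}\}$. Given $X$, both $D_i$ and $D_j$ are isolated with probability $\mu_\Lambda(e^{-\mathcal E_{ij}})$. Hence $\e_M[\Xi|X]=\e_M[\bar\ell|X]$, and $\e_M\Xi^2\le C$ by Lemma \ref{lemma:gauss}(i). The Cauchy--Schwarz inequality gives
\[
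\mathfrak p\ge\frac{\e_M[\bar\ell|X]^2}{\e_M[\Xi^2|X]} .
\]
The denominator is bounded in probability. For the numerator, use Lemma \ref{lemma:gauss}(ii) and the inequality $\p_M(\e_M[\bar\ell|X]<\eta^2)\le\p_M(\bar\ell<\eta)+\eta$.
\end{proof}

\subsection{A conditional central limit theorem}

Call $s_t=s(U_t,X_{t-1},X_t)$ \emph{admissible} if $s$ is continuous, $s(0,\cdot,\cdot)$ is bounded, and $s$ is Lipschitz in $U_t$ uniformly in the other variables. For example, $V_t$ is admissible. In this subsection, $o_*$ and $O_*$ are the usual stochastic order symbols under $\p_M$, when first $M\to\infty$ and then $N\to\infty$. We put $\mathsf T=N^{-1/2}\sum_{t\in I_N}V_t$.

\begin{lemma}\label{lemma:local}
Let $s$ be admissible and $b\ge1$. There are numbers $\varepsilon_j\to0$ with the following property. Let $W$ be an interval of length $b$, let $W^j=W+[-j,j]$ with $j\geq K$, and let $\nu$ be $\mu_\Lambda$, or $\mu_A$ for a fixed $A\supset W^j$. Then
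\[
\limsup_M\e_M\big|\Cov_\nu(s_t,s_{t'})-\Cov_{\mu_{W^j}}(s_t,s_{t'})\big|\le\varepsilon_j,\qquad t,t'\in W .
\]
The limit $c_s(n)=\lim_M\e_M\Cov_{\mu_\Lambda}(s_t,s_{t+n})$ exists and does not depend on $t$. It satisfies $|c_s(n)|\le Cc_V(n)$, and $\sum_nc_V(n)<\infty$.
\end{lemma}

\begin{proof}
Apply \eqref{cut} to $F=(\mu_\Lambda\mathsf T-\mathsf T)_+$. With Lemmas \ref{lemma:fkg} and \ref{lemma:screen}, this gives
\[
0\le\mu_\Lambda\mathsf T-\mu_D\mathsf T\le\mathfrak p^{-1}\Var_{\mu_\Lambda}(\mathsf T)^{1/2}=O_*(1).
\]
After division by $\sqrt N$, the difference is bounded in $L^2(\p_M)$, so its expectation tends to zero. Put
\[
\chi_j=\lim_M\e_M\big[\mu_\Lambda V_t-\mu_{[t-j,t+j]}V_t\big]=\e V_0-\e\,\mu_{[-j,j]}V_0\ge0 .
\]
The limit exists by weak convergence and by the domination $\mu_{[t-j,t+j]}V_t\le\mu_\Lambda V_t$. For $t\in I_N$ we have $D\subset[t-N,t+N]$. Hence $|I_N|\chi_N\le\sqrt N\limsup_M\e_M[\mu_\Lambda\mathsf T-\mu_D\mathsf T]=o(N)$. Thus $\chi_j\to0$.

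Couple the laws of $(U_t)_{t\in W}$ under $\mu_{W^j}$ and $\nu$ monotonically. As $M\to\infty$, the expected $\ell^1$ distance is at most $b\chi_j+o(1)$. Both laws are dominated by $\mu_\Lambda$, so all moments are bounded in expectation. By interpolation the $L^2$ distance is also small, which proves the first claim.

The existence of $c_s(n)$ follows, because $\e_M\Cov_{\mu_{W^j}}(s_t,s_{t'})$ converges to the corresponding expectation under the stationary law $\p$. Inequality \eqref{newman} gives $|c_s|\le Cc_V$. Finally, $c_V\ge0$ by association, and $\sum_{|n|<b}(1-|n|/b)c_V(n)\le C$ for all $b$ by Lemma \ref{lemma:screen}.
\end{proof}

Let $\X$ be the $\sigma$-algebra generated by $X_1,\dots,X_N$.

\begin{theorem}\label{theo:clt}
Let $s$ be admissible and $\mathsf S=N^{-1/2}\sum_{t\in I_N}s_t$. Put $v=(1-2\delta)\sum_nc_s(n)$. Under both $\p$ and $\p^\circ$, the conditional law of $\mathsf S-\mu_D\mathsf S$ given $\X$ converges weakly to $N(0,v)$, in probability.
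\end{theorem}

\begin{proof}
\textbf{Step 1: independent blocks.} Split $I_N$ into blocks of length $b$, the last one possibly shorter. Let $\nu$ be $\mu_\Lambda$ or $\mu_D$. Let $\mathsf S^*$ be obtained from $\mathsf S$ by making the block sums independent while keeping their laws under $\nu$. By Lemma \ref{lemma:local}, the block variances are approximated in $L^1$ by shifts of a continuous function of finitely many $X_t$. The ergodic theorem then gives
\[
\Var_\nu\mathsf S^*=v_b+o_*(1),\qquad v_b=(1-2\delta)\sum_{|n|<b}(1-|n|/b)\,c_s(n).
\]
The third absolute moments of the sums of $s_t$ over the blocks are bounded in expectation. By Lyapunov's theorem, the law of $\mathsf S^*-\nu\mathsf S$ converges in probability to $N(0,v_b)$. Also $v_b\to v$ as $b\to\infty$.

\textbf{Step 2: the limit under $\mu_\Lambda$.} Split off one block at a time, using \eqref{newman}. Under $\mu_\Lambda$, the characteristic functions of $\mathsf S$ and $\mathsf S^*$ at $u$ differ by at most $Cu^2N^{-1}\sum\Cov_{\mu_\Lambda}(V_t,V_{t'})$, where the sum is over $t,t'$ in different blocks. The limit as $M\to\infty$ of the expectation of this bound is at most
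\[
Cu^2\sum_nc_V(n)\min(1,|n|/b),
\]
which tends to zero as $b\to\infty$. Hence
\begin{equation}\label{cltbig}
\mu_\Lambda\big(e^{iu(\mathsf S-\mu_\Lambda\mathsf S)}\big)=e^{-u^2v/2}+o_*(1).
\end{equation}

\textbf{Step 3: the centering.} We show that
\begin{equation}\label{center}
\mu_\Lambda\mathsf T-\mu_D\mathsf T=o_*(1).
\end{equation}
Let $\bar v$ be the value of $v$ for $s=V$. Put $\Upsilon(x)=\e(x-\sqrt{\bar v}\,\epsilon_0)_+$. Fix $a,\eta>0$ and $x\in\mathbb R$. On the event $\{\mu_\Lambda\mathsf T-\mu_D\mathsf T\ge a,\ \mathfrak p\ge\eta\}$, inequality \eqref{cut} gives
\[
\mu_\Lambda\big[(x-\mathsf T+\mu_\Lambda\mathsf T)_+\big]\ge\eta\,\mu_D\big[(x+a-\mathsf T+\mu_D\mathsf T)_+\big].
\]
The left side is $\Upsilon(x)+o_*(1)$, by \eqref{cltbig} and because $\Var_{\mu_\Lambda}\mathsf T=O_*(1)$. The right side is at least $\eta\Upsilon(x+a)-o_*(1)$, by \eqref{convex} and Step 1 with $b\to\infty$.

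We can choose $x$ so that $\Upsilon(x)<\eta\Upsilon(x+a)$. If $\bar v>0$, this is because $\Upsilon(x)/\Upsilon(x+a)\to0$ as $x\to-\infty$. If $\bar v=0$, take $x=0$. So the probability of the event tends to zero. Letting $\eta\to0$ proves \eqref{center}.

For large $C$, both $C\mathsf T+\mathsf S$ and $C\mathsf T-\mathsf S$ are increasing in $U$. Hence $|\mu_\Lambda\mathsf S-\mu_D\mathsf S|\le C(\mu_\Lambda\mathsf T-\mu_D\mathsf T)$, and we may center by $\mu_D\mathsf S$ in \eqref{cltbig}.

\textbf{Step 4: return to the original model.} Let $\Psi_N=e^{iu(\mathsf S-\mu_D\mathsf S)}-e^{-u^2v/2}$, and let $\phi$ be a bounded Lipschitz function of $(G_1^2,X_0,X_1)$. By \eqref{newman},
\[
\limsup_M\e_M|\Cov_{\mu_\Lambda}(\phi,\Psi_N)|\le CN^{-1/2}\sum_nc_V(n).
\]
Therefore $\varepsilon_N':=\limsup_M\e_M|\mu_\Lambda(\phi\Psi_N)|\to0$. For every continuous function $F$ of $X_1,\dots,X_N$ with $|F|\le1$, weak convergence gives
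\[
|\e[\phi\Psi_NF]|=\lim_M|\e_M[\phi\Psi_NF]|\le\varepsilon_N' .
\]
Thus $\e|\e[\phi\Psi_N|\X]|\to0$. By approximation this holds for every integrable function $\phi$ of $(G_1^2,X_0,X_1)$. The choice $\phi=1$ gives the claim under $\p$. The choice $\phi=R$ from \eqref{start} gives it under $\p^\circ$.
\end{proof}

\section{Parameter estimation}\label{sec:est}

\begin{defi}
Given $X_1,\dots,X_N$, and with $x_0$ in place of $X_0$, let
\[
p_N(\theta)=\int_{\mathbb R^N}\prod_{t=1}^N\varphi(X_t;\alpha_0+\alpha_1X_{t-1}^2+l_1z_t^2)\ N\big(0,T_N(f_H)\big)(dz).
\]
The maximum likelihood estimator $\hat\theta_N$ is any measurable maximizer of $p_N$ over $\Theta$.
\end{defi}

Thus $p_N(\theta)$ is the density of the sample under $\p_\theta^\circ$. We use the same estimator when the data come from the stationary solution. Put
\[
Z_N(h)=\frac{p_N(\theta+h/\sqrt N)}{p_N(\theta)},\qquad\Delta_N=N^{-1/2}\nabla\log p_N(\theta).
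\]
Let $Z_N^c(h)$ and $S_N$ be the corresponding quantities for the complete data $(G_t,X_t)_{1\le t\le N}$. Then
\begin{equation}\label{fisher}
Z_N(h)=\e^\circ[Z_N^c(h)|\X],\qquad\Delta_N=\e^\circ[S_N|\X].
\end{equation}
The first three coordinates of $S_N$ are
\begin{equation}\label{score}
\frac1{2\sqrt N}\sum_{t=1}^N(\epsilon_t^2-1)\frac{(1,Y_{t-1},G_t^2)}{\sigma_t^2}.
\end{equation}
The last coordinate $S_N^H$ is the normalized score of $(G_1,\dots,G_N)$.

\subsection{Rate of convergence}

Condition \eqref{P} is not used in this subsection. LAN for $G$ alone is known \cite{CGLL}. We include a short argument, since we also need a uniform bound and a local approximation of the score.

\begin{lemma}\label{lemma:complete}
(i) $\e^\circ_\theta|S_N|^6$ is bounded uniformly in $N$ and $\theta\in\Theta$.

(ii) For every $\varepsilon>0$ there are $K$ and $b_1,\dots,b_K$ such that, for large $N$,
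\[
\Big\|S_N^H-N^{-1/2}\sum_{t=1}^{N-K}\sum_{k=1}^Kb_k\big((G_t-G_{t+k})^2-\e(G_0-G_k)^2\big)\Big\|_2\le\varepsilon .
\]

(iii) There is a matrix $\I^c$ such that, under $\p^\circ$ and under $\p$, $S_N\to N(0,\I^c)$ in law and $\log Z_N^c(h)=h^\top S_N-\frac12h^\top\I^ch+o_P(1)$.
\end{lemma}

\begin{proof}
For an even real function $\psi$, let $\mathcal T(\psi)=T_N(f)^{-1/2}T_N(\psi f)T_N(f)^{-1/2}$. This is the compression of multiplication by $\psi$ to the span of $e^{it\lambda}$, $1\le t\le N$, in $L^2(f)$. In particular $\|\mathcal T(\psi)\|\le\sup|\psi|$.

Every element $P$ of this span is reproduced by convolution with a Dirichlet kernel. If $\|P\|_{L^2(f)}=1$, the Cauchy--Schwarz inequality gives $|P|^2\le N\,\mathsf F_N*f^{-1}\le N(f^{-1}+CN^{-2d})$. Here $\mathsf F_N$ is the Fej\'er kernel, and we used that $1/f$ is H\"older continuous of order $2d$. The supremum of $|P(\lambda)|^2$ equals $\sum_j|P_j(\lambda)|^2$ for an orthonormal basis $(P_j)$. So the Hilbert--Schmidt norm satisfies
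\begin{equation}\label{HS}
\|\mathcal T(\psi)\|_{HS}^2\le N\int\psi^2(1+CN^{-2d}f).
\end{equation}

Now let $\psi=\partial_H\log f$. Then $S_N^H=\frac1{2\sqrt N}(x^\top\mathcal T(\psi)x-\tr\mathcal T(\psi))$ with $x$ standard normal. By \eqref{HS}, its variance is bounded uniformly and has upper limit at most $\frac12\int\psi^2$. All its moments are then bounded. The sum \eqref{score} is a martingale with increments bounded by $C|\epsilon_t^2-1|/\sqrt N$. This proves (i).

Let $\tilde S_N^H$ be the approximation in (ii), and put $b(\lambda)=\sum_kb_k|1-e^{ik\lambda}|^2$. Then $\Var\tilde S_N^H\to2\int b^2f^2$. Differentiating the mean of the quadratic form in $H$ gives $\Cov(S_N^H,\tilde S_N^H)\to\int b\psi f$. Hence
\[
\limsup_N\|S_N^H-\tilde S_N^H\|_2^2\le\tfrac12\int(\psi-2bf)^2 .
\]
The function $bf$ can be $wf$ times any even trigonometric polynomial, and $wf$ is bounded and almost everywhere positive. Such functions are dense among the even functions in $L^2$. This proves (ii), and it shows that $\Var S_N^H\to\frac12\int\psi^2$.

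Truncating $\psi$ and using \eqref{HS} for the remainder gives $\|\mathcal T(\psi)\|=o(\sqrt N)$. So $S_N^H$ is asymptotically normal. Under $H+a/\sqrt N$, the covariance of $x$ is $\Id+a\mathcal T(\psi)/\sqrt N$, up to an error of Hilbert--Schmidt norm $O(N^{-1/2})$, by (G1) and \eqref{HS}. A second order expansion of the Gaussian density gives the expansion in (iii) for the law of $G$. For the conditional density of $X$ given $G$, it follows from Taylor's formula and the ergodic theorem, since the third derivatives of the $t$th term are locally bounded by $C(1+\epsilon_t^2)$. Conditionally on $G$, the martingale central limit theorem applies to \eqref{score}, with a deterministic limit covariance. This gives the joint convergence.
\end{proof}

\begin{lemma}\label{lemma:hell}
For every $p$ there is $C_p$ such that $\e^\circ_\theta Z_N(h)^{1/2}\le C_p(1+|h|)^{-p}$ whenever $\theta+h/\sqrt N\in\Theta$.
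\end{lemma}

\begin{proof}
Put $\theta'=\theta+h/\sqrt N$ and $\varrho=|\theta'-\theta|$. The left side is at most the sum of the square roots of the two error probabilities of any test between $\p^\circ_\theta$ and $\p^\circ_{\theta'}$. We construct such a test, assuming as we may that $|h|$ is large.

\textbf{Step 1: one block.} We claim that there are $c_0>0$, numbers $\varepsilon_n\to0$, and a finite family of vector-valued test functions, such that for each $\theta'$ some member $g$ satisfies
\[
|\e_{\theta'}g-\e_\theta g|\ge c_0\varrho,\qquad\Big\|\frac1n\sum_{t=1}^ng_t-\e g\Big\|_2\le Cn^{-1/2}+\varepsilon_n\varrho\quad\text{under }\p_\theta\text{ and }\p_{\theta'} .
\]
For $\theta'$ near $\theta$, use Lemma \ref{lemma:ident}(ii) to choose $g$ with $\nabla_\theta\e_\theta g=\Id$ and $a_j(g,\theta)=0$ for $1\le j\le q$. Then $a_j(g,\theta')=O(\varrho)$ by Lemma \ref{lemma:smooth}. The claim follows from Lemma \ref{lemma:reduction}, since the averages of $\mathrm{He}_{2j}(G_t)$, $j\geq1$, tend to zero in $L^2$ uniformly over $\Theta$. For the remaining $\theta'$, use Lemma \ref{lemma:ident}(i), compactness, and again Lemma \ref{lemma:reduction}.

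\textbf{Step 2: a majority vote.} Let $n=\lceil\max(C_0\varrho^{-2},\sqrt N)\rceil$. Let $k=2^j$ be the largest power of two with $kn\le N$, so that $k\ge c|h|$. Consider $k$ consecutive blocks of length $n$. Let $\bar g_i$ be $1/n$ times the sum of those $g_t$ whose arguments lie in the $i$th block. Let $\tilde g_i$ be the same quantity for the recursion restarted from zero just before that block. We accept $\theta$ if $|\bar g_i-\e_\theta g|<c_0\varrho/2$ for more than half of the blocks.

The following estimates hold under either parameter. By \eqref{forget}, $\|\bar g_i-\tilde g_i\|_p\le C_p/n$ for all $p$. Since $n\varrho\ge cN^{1/4}$, the probability that $|\bar g_i-\tilde g_i|\ge c_0\varrho/4$ for some $i$ decays faster than any power of $N$, and hence of $|h|$. Outside this event, an error requires at least $k/2$ of the events
\[
\mathcal B_i=\{|\tilde g_i-\e g|>c_0\varrho/4\},
\]
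where $\e g$ is the stationary mean. If $C_0$ is large, each $\mathcal B_i$ has probability at most $1/16$, by Step 1.

The event $\mathcal B_i$ depends only on $(G_t,\epsilon_t)$ in the $i$th block. By (G3) and Nelson's hypercontractivity theorem \cite{Nel}, functions $F,F'$ of two adjacent intervals satisfy $\|FF'\|_a\le\|F\|_{a(1+r)}\|F'\|_{a(1+r)}$. Apply this $j$ times, and put $a=(1+r)^j$ and $F_i=16^{1_{\mathcal B_i}/a}$. We obtain $\e\prod F_i\le\prod\|F_i\|_a\le2^{k/a}$. By Markov's inequality, at least $k/2$ of the events occur with probability at most $2^{-k/a}$. Since $k/a=k^{1-\log_2(1+r)}$ is a positive power of $k$, the lemma follows.
\end{proof}

\begin{theorem}\label{theo:rate}
For both families in \eqref{families}, every interior point $\theta$ of $\Theta$ and every $p>0$,
\[
\sup_N\ \e^\circ_\theta\big|\sqrt N(\hat\theta_N-\theta)\big|^p<\infty .
\]
In particular, $\hat\theta_N-\theta=O_P(N^{-1/2})$ under both $\p^\circ_\theta$ and $\p_\theta$.
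\end{theorem}

\begin{proof}
We follow the method of Ibragimov and Has'minskii \cite{IH}. Let $\zeta=Z_N^{1/6}$. By \eqref{fisher} and Lemma \ref{lemma:complete}(i), both used at the parameter $\theta+h/\sqrt N$,
\begin{equation}\label{sobolev}
\e^\circ_\theta|\nabla\zeta(h)|^6\le C .
\end{equation}
On a unit cube $\mathcal C\subset\mathbb R^4$, the Gagliardo--Nirenberg inequality reads
\[
\sup_{\mathcal C}\zeta\le C\|\zeta\|_{L^3(\mathcal C)}+C\|\zeta\|_{L^3(\mathcal C)}^{1/5}\|\nabla\zeta\|_{L^6(\mathcal C)}^{4/5}.
\]
By Lemma \ref{lemma:hell} and H\"older's inequality, $\e^\circ_\theta\sup_{\mathcal C}\zeta$ decays faster than any power of the distance from $\mathcal C$ to the origin, uniformly in $N$. For large $N$, cover the box $\sqrt N(\Theta-\theta)$ by unit cubes that lie inside it and have bounded overlap. At a maximizer, $\zeta\ge\zeta(0)=1$. Summing over the cubes gives $\p^\circ_\theta(\sqrt N|\hat\theta_N-\theta|>y)\le C_py^{-p}$ for all $p$.
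\end{proof}

The rate cannot be improved in the local minimax sense. Indeed, by Lemma \ref{lemma:complete}(iii), parameters at distance $O(N^{-1/2})$ are contiguous even when $G$ is observed.

\begin{rem}\label{rem:slow}
The estimators of \cite{ITTVV} satisfy $(\hat\alpha_0+\hat l_1)/(1-\hat\alpha_1)=\bar Y_N$, the sample mean of $Y$. Under the moment assumptions of that paper, summing the recursion for $Y$ gives
\[
(1-\alpha_1)(\bar Y_N-\e Y_0)=\frac{l_1}N\sum_{t=1}^N(G_t^2-1)+O_P(N^{-1/2}).
\]
For $H>\frac34$, the right side multiplied by $N^{2-2H}$ has a nondegenerate Rosenblatt limit \cite{Ta}. So that vector of estimators converges no faster than $N^{2H-2}$, although it uses the true value of $H$.
\end{rem}

\subsection{Asymptotic normality and efficiency}

\begin{theorem}\label{theo:main}
Let $\theta$ be an interior point of $\Theta$ at which \eqref{P} holds. Then the information matrix
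\[
\I=\lim_{N\to\infty}\frac1N\,\e^\circ_\theta\big[\nabla\log p_N(\theta)\,\nabla\log p_N(\theta)^\top\big]
\]
exists and is positive definite. Under both $\p^\circ_\theta$ and $\p_\theta$, the following hold.
\begin{itemize}
\item[(i)] $\Delta_N\to N(0,\I)$ in law and, uniformly for $h$ in compact sets,
\[
\log Z_N(h)=h^\top\Delta_N-\tfrac12h^\top\I h+o_P(1).
\]
\item[(ii)] $\sqrt N(\hat\theta_N-\theta)=\I^{-1}\Delta_N+o_P(1)$. Consequently, in law,
\[
\sqrt N(\hat\theta_N-\theta)\to N(0,\I^{-1}),\qquad2\log\frac{p_N(\hat\theta_N)}{p_N(\theta)}\to\chi^2_4 .
\]
\end{itemize}
In the model $(\p^\circ_\theta)$, the estimator $\hat\theta_N$ is regular and efficient: the limit law of any regular estimator is the convolution of $N(0,\I^{-1})$ with a probability measure.
\end{theorem}

\begin{proof}
\textbf{Step 1: approximation of the score.} Fix $h=(h',h_4)\in\mathbb R^3\times\mathbb R$ and $\varepsilon>0$. In \eqref{score}, approximate $\epsilon_t^2-1$ in $L^2$ by $\phi(\epsilon_t^2)$, where $\phi$ is smooth with compact support and $\e\phi(\epsilon_0^2)=0$. Put
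\[
s_t'=\phi\Big(\frac{Y_t}{\sigma_t^2}\Big)\frac{h'\cdot(1,Y_{t-1},G_t^2)}{2\sigma_t^2}.
\]
As a function of $(G_t^2,X_{t-1},X_t)$, this is bounded and has a bounded derivative in $G_t^2$. So it is admissible. By the orthogonality of martingale increments and Lemma \ref{lemma:complete}(ii), we can choose $\phi$, $K$, $(b_k)$ and then $\delta$ so that
\[
\tilde{\mathsf S}=N^{-1/2}\sum_{t\in I_N}\Big(s_t'+\sum_{k=1}^Kb_k\big((G_t-G_{t+k})^2-\e(G_0-G_k)^2\big)\Big)
\]
satisfies $\|h^\top S_N-\tilde{\mathsf S}\|_{L^2(\p^\circ)}\le\varepsilon$ for large $N$.

Consider the admissible sequence
\[
s_t=s_t'+\sum_{k=1}^Kb_k\big(4U_t^0-\beta^{-2}(U_t^k-1)-\e(G_0-G_k)^2\big).
\]
By \eqref{decor}, the corresponding sum is
\[
\mathsf S=\tilde{\mathsf S}-N^{-1/2}\beta^{-2}\sum_{t\in I_N}\sum_kb_k\eta_{t,k}+o_P(1).
\]
Given $(G,X)$, the $\eta_{t,k}$ are independent and centered. By Lyapunov's theorem and the ergodic theorem, the middle term is conditionally asymptotically normal, with a deterministic variance. Apply Theorem \ref{theo:clt} and divide by the limiting characteristic function of this term. It follows that the conditional law of $\tilde{\mathsf S}-\mu_D\mathsf S$ given $\X$ converges in probability to some $N(0,\tilde v)$, the same under $\p^\circ$ and $\p$.

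\textbf{Step 2: the conditional law of the score.} Under $\p^\circ$, the conditional variance of $\tilde{\mathsf S}$ is bounded in mean, uniformly in $\varepsilon\le1$. Hence $\e^\circ[\tilde{\mathsf S}|\X]-\mu_D\mathsf S\to0$ in probability, and $\tilde v$ stays bounded as $\varepsilon\to0$. By \eqref{fisher}, the variable $h^\top(S_N-\Delta_N)$ is within $\varepsilon$ of $\tilde{\mathsf S}-\e^\circ[\tilde{\mathsf S}|\X]$ in $L^2(\p^\circ)$. By the equivalence of the measures, the difference is also small in $\p$-probability.

Let $\varepsilon\to0$ along a sequence on which $\tilde v$ converges. We find that, under both measures, the conditional law of $h^\top(S_N-\Delta_N)$ given $\X$ converges in probability to some $N(0,v(h))$. By Lemma \ref{lemma:complete}(i), $v(h)$ is the limit of $\e^\circ(h^\top(S_N-\Delta_N))^2$. So $v(h)=h^\top\mathcal Vh$ for a symmetric matrix $\mathcal V$. Put $\I=\I^c-\mathcal V$. Then $\e^\circ\Delta_N\Delta_N^\top\to\I$. Under both measures,
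\[
\e e^{ih^\top S_N}=e^{-v(h)/2}\,\e e^{ih^\top\Delta_N}+o(1),
\]
so that $\Delta_N\to N(0,\I)$.

\textbf{Step 3: the likelihood ratio.} Under $\p^\circ$, $Z_N^c(h)$ has mean one and converges in law to a variable with mean one. It is therefore uniformly integrable. For fixed $y>0$, Step 2 and Lemma \ref{lemma:complete}(iii) give
\[
\e^\circ[Z_N^c(h)\wedge y\,|\X]=\int_{\mathbb R}\Big(e^{h^\top\Delta_N+\sqrt{v(h)}\,x-\frac12h^\top\I^ch}\wedge y\Big)\varphi(x;1)\,dx+o_P(1).
\]
Let $y\to\infty$, and use \eqref{fisher} and the tightness of $\Delta_N$. This gives the expansion in (i) for fixed $h$. By \eqref{sobolev} and Morrey's inequality, the processes $Z_N^{1/6}$ are tight for uniform convergence on compact sets. So the expansion is locally uniform.

The expansion implies $\e^\circ Z_N(h)^{1/2}\to\exp(-h^\top\I h/8)$. By Lemma \ref{lemma:hell}, this limit tends to zero as $|h|\to\infty$. Hence $\I$ is positive definite.

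\textbf{Step 4: the estimator.} The vector $\sqrt N(\hat\theta_N-\theta)$ maximizes $Z_N$, and it is tight by Theorem \ref{theo:rate}. The quadratic function in (i) is strictly concave with maximizer $\I^{-1}\Delta_N$. This proves (ii). Regularity follows from Le Cam's third lemma, and the last claim is H\'ajek's convolution theorem, see \cite[Chapter II]{IH}.
\end{proof}

\subsection{Examples}\label{examples}

It remains to verify \eqref{P}.

\subsubsection{Fractionally integrated noise}

Here $1/f$ is a positive multiple of $(1-\cos\lambda)^d=1-\sum_{j\ge1}c_j\cos^j\lambda$, where all $c_j$ are positive. The Fourier coefficients of $\cos^j\lambda$ are nonnegative, and the $j$th is positive. So \eqref{P} holds, and Theorem \ref{theo:main} applies for every $H\in(\frac12,1)$.

\subsubsection{The fractional Brownian motion}

The numbers $J_n/Q_{00}$ are the coefficients of the best interpolation of $G_0$ from the other values. For the increments of fBm, the signs of such projection coefficients are a delicate matter. They are investigated, largely numerically, in \cite{MRS,BMR}. We use the analytic continuation of the spectral density. Its extra real zero also plays a role in \cite{CK}.

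\begin{lemma}\label{lemma:fbm}
For the increments of fBm, \eqref{P} holds for every $H\in(\frac12,0.85]$.
\end{lemma}

\begin{proof}
\textbf{Step 1: a formula for $J_n$.} Put $\tau_u=2\cosh u-2$. We have
\[
|x|^{-2H-1}=c\int_0^\infty\Big(\frac1{x^2}-\frac1{x^2+u^2}\Big)\frac{du}{u^{2H}},\qquad\sum_k\frac1{(\lambda+2\pi k)^2+u^2}=\frac{\sinh u}{u(w+\tau_u)} .
\]
So $f$ is a positive multiple of
\[
\Phi(w)=\int_0^\infty\Big(1-\frac{\sinh u}u\,\frac w{w+\tau_u}\Big)\frac{du}{u^{2H}} .
\]
This function is analytic off $(-\infty,0]$ and has negative imaginary part in the upper half-plane. On $(0,\infty)$ it decreases strictly from $+\infty$ to $-\infty$. Comparing power series gives $u(4+2\cosh u)>6\sinh u$, so its only zero $w_0$ satisfies $w_0>6$.

Thus $1/\Phi$ is a Pick function with a simple pole at $w_0$. Choose $c>0$ so that $1/\Phi-cw/(w_0-w)$ is regular at $w_0$. The difference is again a Pick function. It is analytic off $(-\infty,0]$, and it tends to $0$ at $0+$ and to $c$ at $+\infty$. By the representation of complete Bernstein functions \cite[Chapter 6]{SSV}, there is a probability measure $\mathsf m$ on $(0,\infty)$ with
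\[
\frac1{\Phi(w)}=c\Big(\int_{(0,\infty)}\frac w{w+\tau}\,\mathsf m(d\tau)-\frac w{w-w_0}\Big).
\]
If $\tau=(1-x)^2/x$ with $0<|x|<1$, then the $n$th Fourier coefficient of $w/(w+\tau)$ is $-\frac{1-x}{1+x}x^n$ for $n\geq1$. Positive values of $\tau$ correspond to $x\in(0,1)$. The value $\tau=-w_0$ corresponds to $x=-y$, where $y\in(0,1)$ and $y+1/y=w_0-2>4$. The factor $\frac{1-x}{1+x}$ is less than one in the first case and greater than one in the second. After adding an atom at zero, we obtain a random variable $\zeta\in[0,1)$ such that
\begin{equation}\label{Jn}
J_n=c\,\big(\e\zeta^n-(-y)^n\big),\qquad n\ge1,
\end{equation}
and $\sum_n\e\zeta^n<\infty$. So $J_n>0$ for odd $n$. For even $n$, by Jensen's inequality it suffices to prove $\e\zeta^2>y^2$.

\textbf{Step 2: three values of the spectral density.} Summing the Fourier series of $1/f$ with \eqref{Jn} gives
\begin{equation}\label{three}
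\frac2{f(\pi/2)}-\frac1{f(\pi/3)}-\frac1{f(2\pi/3)}=2c\,\big(\e\chi(\zeta^2)-\chi(y^2)\big),
\end{equation}
where $\chi(z)=\frac{2+z}{1+z+z^2}-\frac2{1+z}$. With $a=1+z+1/z$, we have
\[
(1+z)^2\chi'(z)=1-\frac4a-\frac3{a^2}.
\]
Hence $\chi$ is increasing and concave on an interval $[0,z^*]$, and decreasing on $[z^*,1]$. Also $y^2<z^*$, because $a>15$ at $z=y^2$. The function $\chi(\min(z,z^*))$ is concave and nondecreasing, and it dominates $\chi$. If $\e\zeta^2\le y^2$, Jensen's inequality would therefore make \eqref{three} nonpositive. It remains to check that \eqref{three} is positive.

Let $s=2H+1$. At the three frequencies, the series in \eqref{families} reduces to the Riemann zeta function. Up to a common positive factor,
\[
f(\pi/3)=(2^s-1)(3^s-1),\qquad f(\pi/2)=2^{s+1}(2^s-1),\qquad f(2\pi/3)=3(3^s-1).
\]
So \eqref{three} has the sign of
\[
-3-2\cdot2^s+3\cdot3^s-4^s .
\]
By Descartes' rule of signs for exponential sums, this function has at most two real zeros. It vanishes at $s=2$ and is negative for large $s$. It is positive at $s=2.7$, since $3^{3.7}>58.25$, $2^{3.7}<13$ and $4^{2.7}<42.23$. Hence it is positive on $(2,2.7]$, that is, for $\frac12<H\le0.85$.
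\end{proof}

\begin{rem}
The value $0.85$ comes from the three frequencies used in the proof, and we do not claim that it is sharp. Whether the conclusion of Theorem \ref{theo:main} holds without \eqref{P} remains open.
\end{rem}

\end{document}
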